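\documentclass[final,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Chaotic Unitaries, Cosets and Hypocycloids:\\ A Short Proof of the Trace Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary operator on a finite-dimensional Hilbert space is called chaotic if its PVM-dynamical entropy is maximal. S\l omczy\'{n}ski and Szczepanek proved that the traces of chaotic unitaries of determinant one form a union of filled hypocycloids, and that for qubits and qutrits this decides which unitaries are chaotic. We give a shorter proof. Each hypocycloid is the set of traces of one coset of the diagonal subgroup of the special unitary group, which yields both inclusions of the theorem at once. The qutrit criterion then follows from a single cofactor identity, without the classification of complex Hadamard matrices of order three. As a by-product, we show that in every composite dimension $d$ the traces in question fill the closed disc of radius $\sqrt{d}$.
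\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a walker takes three steps of unit length across a plain. She may choose their directions freely, subject to one rule: the three compass bearings must add up to a multiple of the full angle. Her possible destinations fill a curvilinear triangle, the deltoid. Where can she get if the bearings must instead add up to $30^{\circ}$, modulo the full angle? There is no need to survey the plain again. Turning every step by $10^{\circ}$ matches the old walks with the new ones, so the answer is the same deltoid turned by $10^{\circ}$. Now read the steps of the first walk as the eigenvalues of a special unitary matrix, and those of the second as the diagonal entries of a complex Hadamard matrix. The puzzle then becomes a proof of the trace theorem for chaotic unitaries, which is the subject of this paper.

The entropy rate of repeated measurements on an evolving quantum system was studied by Srinivas \cite{Sri78}, Pechukas \cite{Pec82}, Beck and Graudenz \cite{BecGra92}, S\l omczy\'{n}ski and \.{Z}yczkowski \cite{SloZyc94}, and Crutchfield and Wiesner \cite{CruWie08}. Its maximum over rank-one projection valued measures (PVMs) is the \textit{PVM-dynamical entropy}. S\l omczy\'{n}ski and Szczepanek \cite{SloSzc17} named the unitaries of largest entropy \textit{chaotic}. Their main result on this class, which we call the \textit{trace theorem} \cite[Theorem~8]{SloSzc17}, describes the traces of chaotic special unitaries in every dimension. It leads to complete criteria for qubits and qutrits \cite[Proposition~9, Theorem~10]{SloSzc17}. Ortega, Frigyik and Koniorczyk \cite{Ortetal22} later applied the qubit criterion to powers of a unitary. We know of no proof of the trace theorem other than the original one.

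That proof treats the two inclusions separately. For each of them it builds an auxiliary matrix out of a Hadamard matrix, permutations and phases, and then computes its determinant and its trace. The qutrit criterion requires, in addition, the classification of complex Hadamard matrices of order three \cite{Cra91} and the terms of the determinant of the Fourier matrix.

We keep from \cite{SloSzc17} the idea of treating rescaled diagonal entries as eigenvalues. Our observation is that, when this idea is applied to a whole coset of the diagonal group, both constructions can be replaced by the fact that a group is unchanged when multiplied by one of its elements. The resulting formula does not refer to representatives of Hadamard matrices, and so it can be evaluated for qutrits without classifying them. For that we use a cofactor identity from the theory of flavour mixing, see Kuo and Lee \cite{KuoLee05}. Our proofs assume only elementary linear algebra and the equality case of the upper bound for the Shannon entropy.

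In Sec.~\ref{BASIC} we recall the definitions and the link with Hadamard matrices. Sec.~\ref{TRACE} contains the proof of the trace theorem. In Sec.~\ref{QUBITS} we deduce the criterion for qubits, and in Sec.~\ref{QUTRITS} the one for qutrits, followed by the description of the set of traces in composite dimensions.

\section{Chaotic unitaries - definition and basic properties\label{BASIC}}

Let $d\geq2$, and put $\eta(x):=-x\ln x$ for $x>0$ and $\eta(0):=0$. The \textsl{PVM-dynamical entropy} of $U\in\mathsf{U}(d)$ is
\begin{equation}
H^{\operatorname{dyn}}(U):=\max_{V\in\mathsf{U}(d)}\frac{1}{d}\sum_{j,l=1}^{d}\eta\bigl(|(V^{\ast}UV)_{jl}|^{2}\bigr),
\label{entropy}
\end{equation}
and $U$ is \textsl{chaotic} if $H^{\operatorname{dyn}}(U)=\ln d$. This property is preserved by unitary similarity and by multiplication by a phase.

We write $\mathsf{H}_{d}$ for the set of \textsl{complex Hadamard matrices} of order $d$, i.e., matrices $H$ with unimodular entries such that $H/\sqrt{d}$ is unitary. An example is the \textsl{Fourier matrix} $F_{d}:=(e^{2\pi i(j-1)(l-1)/d})_{j,l=1}^{d}$. The following fact is known \cite{Zycetal03,SloSzc17}, and we include its proof.

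\begin{proposition}\label{Hadamard}
A unitary $U$ is chaotic if and only if it is unitarily similar to $H/\sqrt{d}$ for some $H\in\mathsf{H}_{d}$.
\end{proposition}

\begin{proof}
The quantity maximised in (\ref{entropy}) is the mean Shannon entropy of $d$ probability vectors of length $d$, one for each row. It is at most $\ln d$, with equality exactly when all these vectors are uniform.
\end{proof}

We shall compare the sets
\begin{align*}
T_{d}&:=\{\tr U:U\in\mathsf{SU}(d)\},\\
CT_{d}&:=\{\tr U:U\in\mathsf{SU}(d),\ U\text{ chaotic}\}.
\end{align*}
The first is a filled hypocycloid with $d$ cusps \cite[Theorem~5.2]{Chaetal05}, although we shall not need this. Let $\Delta$ be the group of diagonal matrices in $\mathsf{SU}(d)$, and let
\[
X_{d}:=\{U\in\mathsf{SU}(d):\sqrt{d}\,U\in\mathsf{H}_{d}\}.
\]
The spectral theorem and Proposition~\ref{Hadamard} give, respectively,
\begin{equation}
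T_{d}=\tr\Delta\qquad\text{and}\qquad CT_{d}=\tr X_{d}.
\label{sets}
\end{equation}
Any $H\in\mathsf{H}_{d}$ divided by a $d$-th root of $\det H$ belongs to $X_{d}$. In particular, $X_{d}$ is not empty.

\section{Traces of entropy-maximising unitaries\label{TRACE}}

For an invertible $d\times d$ matrix $A$ put
\[
q(A):=\frac{A_{11}A_{22}\cdots A_{dd}}{\det A}.
\]
Multiplying a row or a column by a non-zero number multiplies the numerator and the denominator alike, while conjugation by a permutation matrix changes neither. Hence these operations preserve $q$.

Following \cite{SloSzc17}, we say that $\mathsf{B}\subset\mathsf{H}_{d}$ is a \textsl{benchmark set} if the products $D_{1}P_{1}FP_{2}D_{2}$, with $F\in\mathsf{B}$, diagonal unitaries $D_{1},D_{2}$ and permutation matrices $P_{1},P_{2}$, exhaust $\mathsf{H}_{d}$. For $F\in\mathsf{H}_{d}$ and $\sigma\in S_{d}$, let $\alpha_{F,\sigma}$ be an arbitrary solution of
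\begin{equation}
\alpha_{F,\sigma}^{d}=\frac{\sgn(\sigma)}{\det F}\prod_{j=1}^{d}F_{j,\sigma(j)}=q(FP_{\sigma}),
\label{alpha}
\end{equation}
where $P_{\sigma}$ is the permutation matrix with $P_{\sigma}e_{j}=e_{\sigma(j)}$. Formulae (\ref{bench}) and (\ref{all}) below make up \cite[Theorem~8]{SloSzc17}.

\begin{theorem}[trace theorem]\label{main}
For every $d\geq2$ and every benchmark set $\mathsf{B}\subset\mathsf{H}_{d}$,
\begin{align}
CT_{d}&={\textstyle\bigcup}\{aT_{d}:a^{d}\in q(X_{d})\}\label{free}\\
&={\textstyle\bigcup}\{\alpha_{F,\sigma}T_{d}:F\in\mathsf{B},\ \sigma\in S_{d}\}\label{bench}\\
&={\textstyle\bigcup}\{\alpha_{F,\sigma}T_{d}:F\in\mathsf{H}_{d},\ \sigma\in S_{d}\}.\label{all}
\end{align}
\end{theorem}

\begin{proof}
Let $U\in X_{d}$ and $a^{d}=q(U)=U_{11}\cdots U_{dd}$. The numbers $U_{jj}/a$ have modulus one and product one, so $D:=\diag(U_{jj}/a)_{j=1}^{d}\in\Delta$. The off-diagonal entries of $U$ do not affect the trace of its product with a diagonal matrix. Therefore
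\begin{equation}
\tr(\Delta U)=a\tr(\Delta D)=a\tr\Delta=aT_{d},
\label{coset}
\end{equation}
whichever root $a$ was chosen. Since $X_{d}$ is the union of the cosets $\Delta U$ with $U\in X_{d}$, this and (\ref{sets}) prove (\ref{free}).

The invariance of $q$ gives $q(X_{d})=q(\mathsf{H}_{d})$ and
\[
q(D_{1}P_{1}FP_{2}D_{2})=q(FP_{2}P_{1}).
\]
Thus $q(X_{d})$ consists exactly of the numbers (\ref{alpha}) with $F\in\mathsf{B}$ and $\sigma\in S_{d}$, which proves (\ref{bench}). Formula (\ref{all}) is the case $\mathsf{B}=\mathsf{H}_{d}$.
\end{proof}

\section{Trace criterion: qubits\label{QUBITS}}

By (\ref{free}), to find $CT_{d}$ we only need the possible products of the diagonal entries of a matrix in $X_{d}$. In dimension two there is just one.

\begin{proposition}[{\cite[Proposition~9]{SloSzc17}}]\label{qubit}
We have $CT_{2}=[-\sqrt{2},\sqrt{2}]$, and the chaotic elements of $\mathsf{U}(2)$ are exactly those with $|\tr U|\leq\sqrt{2}$.
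\end{proposition}

\begin{proof}
For $U\in X_{2}$ we have $U_{22}=\overline{U_{11}}$, so $q(U)=1/2$. As $T_{2}=[-2,2]$, the first claim follows from (\ref{free}). Up to a phase, any element of $\mathsf{U}(2)$ lies in $\mathsf{SU}(2)$. There the trace is real and determines the spectrum, hence the unitary similarity class. This gives the second claim.
\end{proof}

\section{Trace criterion: qutrits and beyond\label{QUTRITS}}

In dimension three the product takes two values. Identity (\ref{cofactor}) below, and the values it gives when all entries have equal moduli, can be found in the language of mixing matrices in \cite[Secs.~II and III]{KuoLee05}.

\begin{theorem}[{\cite[Theorem~10]{SloSzc17}}]\label{qutrit}
We have
\begin{equation}
CT_{3}=\frac{1}{\sqrt{3}}\bigl(e^{\pi i/18}\,T_{3}\cup e^{-\pi i/18}\,T_{3}\bigr).
\label{deltoids}
\end{equation}
Moreover, for $U\in\mathsf{U}(3)$ and $\beta^{3}=\det U$, the operator $U$ is chaotic if and only if $\beta^{-1}\tr U\in CT_{3}$.
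\end{theorem}

\begin{proof}
Let $W\in X_{3}$. Since $W^{\ast}=W^{-1}$ and $\det W=1$, the cofactor formula for the inverse gives $\overline{W_{11}}=W_{22}W_{33}-W_{23}W_{32}$. Multiplying by $W_{11}$, we get
\begin{equation}
q(W)-\tfrac{1}{3}=W_{11}W_{23}W_{32}.
\label{cofactor}
\end{equation}
Hence $q(W)$ lies at distance $1/(3\sqrt{3})$ from both $0$ and $1/3$, that is,
\[
q(W)=\frac{1}{6}\pm\frac{i}{6\sqrt{3}}=\Bigl(\frac{e^{\pm\pi i/18}}{\sqrt{3}}\Bigr)^{3}.
\]
Both signs occur, because $X_{3}$ is non-empty and closed under complex conjugation. Now (\ref{deltoids}) follows from (\ref{free}).

The operator $U$ is chaotic exactly when $U/\beta\in\mathsf{SU}(3)$ is. A matrix in $\mathsf{SU}(3)$ with trace $t$ has characteristic polynomial $\lambda^{3}-t\lambda^{2}+\overline{t}\lambda-1$, so $t$ determines its unitary similarity class. Thus $U/\beta$ is chaotic if and only if its trace belongs to $CT_{3}$.
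\end{proof}

It was noticed in \cite{SloSzc17} that for $d=4$ every multiplier of modulus $1/2$ occurs in the trace theorem. We finish by extending this remark to all composite dimensions, again with no classification. The matrices we use are a special case of Di\c{t}\u{a}'s construction \cite{Dit04}.

\begin{proposition}[composite dimensions]\label{disc}
If $d$ is composite, then $CT_{d}=\{t\in\mathbb{C}:|t|\leq\sqrt{d}\}$.
\end{proposition}

\begin{proof}
Let $d=mn$ with $m,n\geq2$, and index rows and columns by pairs $(j,k)$, where $1\leq j\leq m$ and $1\leq k\leq n$. For $|z|=1$ put
\[
H_{z}:=(F_{m}\otimes\mathbb{I}_{n})\,\diag(z,1,\ldots,1)\,(\mathbb{I}_{m}\otimes F_{n}).
\]
Then $H_{z}/\sqrt{d}$ is unitary and $\det H_{z}=z\det H_{1}$. The entry of $H_{z}$ in row $(j,k)$ and column $(j',k')$ is $(F_{m})_{jj'}(F_{n})_{kk'}$, with an extra factor $z$ exactly when $j'=k=1$. In particular, $H_{z}\in\mathsf{H}_{d}$.

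Let $\sigma$ be the transposition of the indices $(1,1)$ and $(2,2)$. No diagonal entry of $H_{z}P_{\sigma}$ carries the factor $z$, so
\[
q(H_{z}P_{\sigma})=q(H_{1}P_{\sigma})/z.
\]
These numbers cover the circle of radius $d^{-d/2}$. By Theorem~\ref{main}, $CT_{d}$ is therefore the union of the sets $aT_{d}$ over all $a$ with $|a|=1/\sqrt{d}$. Finally, the moduli of the points of $T_{d}$ fill $[0,d]$. Indeed, they do not exceed $d$, and the connected group $\mathsf{SU}(d)$ contains both $\mathbb{I}_{d}$ and a traceless matrix, namely a suitable multiple of the cyclic shift.
\end{proof}

\section{Conclusions}

The trace theorem (Theorem~\ref{main}) rests on two facts. The trace maps each coset $\Delta U\subset X_{d}$ onto a rotated and rescaled copy of $T_{d}$ (eq.~(\ref{coset})), and this copy is determined by the number $q(U)$, which is insensitive to the phases of rows and columns. For qubits and qutrits the values of $q$ follow directly from unitarity (Proposition~\ref{qubit}, Theorem~\ref{qutrit}). We have not revisited the computations of Haar volumes and mean entropies in \cite{SloSzc17}, or the evaluation given there of the trace formula for $d=5$.

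For $d\geq4$ the trace no longer determines the spectrum of a special unitary, and we obtain only a necessary condition for chaoticity. By Proposition~\ref{disc}, in composite dimensions this condition is just $|\tr U|\leq\sqrt{d}$. Any sharper necessary condition in these dimensions must therefore use more of the spectrum than the trace and the determinant.

\begin{thebibliography}{99}

\bibitem{BecGra92} C.~Beck and D.~Graudenz, ``Symbolic dynamics of successive quantum-mechanical measurements,'' \emph{Phys. Rev. A}, vol.~46, pp.~6265--6276, 1992.

\bibitem{Chaetal05} S.~Charzy\'{n}ski, J.~Kijowski, G.~Rudolph, and M.~Schmidt, ``On the stratified classical configuration space of lattice QCD,'' \emph{J. Geom. Phys.}, vol.~55, pp.~137--178, 2005.

\bibitem{Cra91} R.~Craigen, ``Equivalence classes of inverse orthogonal and unit Hadamard matrices,'' \emph{Bull. Austral. Math. Soc.}, vol.~44, pp.~109--115, 1991.

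\bibitem{CruWie08} J.~P.~Crutchfield and K.~Wiesner, ``Intrinsic quantum computation,'' \emph{Phys. Lett. A}, vol.~372, pp.~375--380, 2008.

\bibitem{Dit04} P.~Di\c{t}\u{a}, ``Some results on the parametrization of complex Hadamard matrices,'' \emph{J. Phys. A}, vol.~37, pp.~5355--5374, 2004.

\bibitem{KuoLee05} T.~K.~Kuo and T.-H.~Lee, ``Rephasing invariant parametrization of flavor mixing matrices,'' arXiv:hep-ph/0504062, 2005.

\bibitem{Ortetal22} A.~Ortega, A.~B.~Frigyik, and M.~Koniorczyk, ``Orders of chaoticity of unitaries,'' arXiv:2211.04210, 2022.

\bibitem{Pec82} P.~Pechukas, ``Kolmogorov entropy and `quantum chaos','' \emph{J. Phys. Chem.}, vol.~86, pp.~2239--2243, 1982.

\bibitem{SloSzc17} W.~S\l omczy\'{n}ski and A.~Szczepanek, ``Quantum dynamical entropy, chaotic unitaries and complex Hadamard matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~7821--7831, 2017; arXiv:1612.03363.

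\bibitem{SloZyc94} W.~S\l omczy\'{n}ski and K.~\.{Z}yczkowski, ``Quantum chaos: An entropy approach,'' \emph{J. Math. Phys.}, vol.~35, pp.~5674--5700, 1994.

\bibitem{Sri78} M.~D.~Srinivas, ``Quantum generalization of Kolmogorov entropy,'' \emph{J. Math. Phys.}, vol.~19, pp.~1952--1961, 1978.

\bibitem{Zycetal03} K.~\.{Z}yczkowski, M.~Ku\'{s}, W.~S\l omczy\'{n}ski, and H.-J.~Sommers, ``Random unistochastic matrices,'' \emph{J. Phys. A}, vol.~36, pp.~3425--3450, 2003.

\end{thebibliography}
\end{document}
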